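\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\dt}{\Delta t}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[1]{\langle #1 \rangle}

\title{Weight-Tied Neural Operators Recover the Time Steps of Their Numerical Solver: A Sharp Mesh-Independent Estimate from Terminal Data}
\author{Claude}
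\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators for time-dependent PDEs are usually trained on the output of a numerical solver.
Zhang recently proposed the hypothesis that the trained network mimics this solver, and showed that a finite element Euler scheme can be written as a network.
We prove the converse: a network that fits the terminal data must reproduce the intermediate time steps, which it has never seen.
We consider semilinear parabolic equations in dimension $d\le3$ and stable networks that repeat one analytic residual block of arbitrary width.
If the terminal error is $\varepsilon$, then the hidden state at relative depth $t$ is within $C\varepsilon^{ct/\log\log(1/\varepsilon)}$ of the numerical solution at time $tT$, up to a term that decays faster than any power of the depth.
The constants do not depend on the mesh, the time step, the width or the depth, and neither $T$ nor the data need be small.
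For $d=2,3$ we impose a condition that excludes aliasing; for $d=1$ none is needed.
For the Fisher--KPP equation it follows that the hidden states of an accurate network are closer to the scheme than to the PDE, and quasi-polynomially many random samples certify this.
The estimate is a nonlinear version of the classical inequality for fractional powers of positive matrices.
We show that its $\log\log$ loss is unavoidable, and that it fails for untied blocks and for ReLU blocks.
\end{abstract}

\section{Introduction}
Neural operators approximate maps between function spaces \cite{chen1995,lu2021,li2021}.
A standard task is to learn the map from the initial condition of an evolution equation to its solution at a time $T$.
The exact solution is rarely available, so the training pairs come from a numerical solver.

Much of the quantitative theory for such problems proceeds by emulation.
A convergent algorithm is written as a network, and the network inherits its error estimate.
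This has been done for Picard iteration \cite{furuya2024} and for spectral methods \cite{chandramoorthy2026}; see also \cite{schaeffer2026} for semilinear equations.
Zhang \cite{zhang2026} unrolled a finite element discretization with forward Euler steps, and obtained a neural operator of polynomial size that repeats a single residual block.
Emulation shows that one good choice of weights exists.
It gives no information on the other weights that fit the same data.

The question behind \cite{zhang2026} concerns those other weights.
Does a trained network represent the PDE, the training set, or the scheme?
The hypothesis made there is that it mimics the scheme.
Experiments support this at the level of outputs, since learned surrogates reproduce the dissipation and dispersion errors of their solvers \cite{patel2026,flouris2026}, although an emulator can also be more accurate than its data \cite{koehler2025}.
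Agreement of outputs, however, is what the loss function asks for.
A scheme is a sequence of time steps, and the loss sees only the last one.
We therefore study the hypothesis in its strong form: \emph{must the hidden layers be the time steps?}

Two lines of work are close to this question.
Identifiability theorems recover the layers of a generic network from its exact input--output map \cite{fefferman1994,dahlgren2026}.
They assume an exact fit, and the weights of a finite element scheme are not generic.
In system identification, a vector field is recovered from one sampling time by taking the logarithm of a Koopman operator \cite{mauroy2020}.
The sampling theorem of \cite{zeng2022} characterizes uniqueness in this problem, for exact data and on invariant subspaces where the generator is bounded.
In our setting the fit is approximate, the dimension and the norm of the generator diverge as $h\to0$, and inverting the terminal map is a backward heat problem.

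We give a stability estimate that is uniform in all of these quantities.
Let $F$ be the block of a network of depth $m$, and let $G$ advance the scheme by the time $T/m$.
Theorem~\ref{thm_main} states that
\begin{equation}\label{eq_intro}
\sup_{\calA}\norm{F^k-G^k}\le C\exp\Bigl(-c\,\frac km\,\frac{\Lambda}{\log\Lambda}\Bigr),
\qquad
\Lambda=\min\Bigl\{\log\frac1{\sup_{\calA}\norm{F^m-G^m}},\ \sqrt m\Bigr\},
\end{equation}
where $\calA$ is the set of admissible data.
The block $F$ may be dense and nonlocal, and it contains no information about the reaction term.
For positive semidefinite matrices one has $\norm{A^t-B^t}\le\norm{A-B}^t$ when $0<t<1$ \cite{bks1975,ando1988}, and \eqref{eq_intro} is a nonlinear counterpart of that inequality.
To our knowledge no such dimension-free estimate was known.

The proof uses several classical tools: Carleman linearization \cite{carleman1932}, Balakrishnan's formula \cite{balakrishnan1960}, logarithmic convexity \cite{agmon1963}, and resolvent estimates of Ritt type \cite{nagy1999}.
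Passing to composition operators, and the role of aliasing, are as in \cite{mauroy2020,zeng2022}.
The main new step is to show that a terminal fit confines the relevant pseudospectrum of the network's composition operator to a sector of opening $2/m$, uniformly in the dimension.
On that sector $\zeta^k$ is a function of $\zeta^m$.

Section~\ref{sec_prelim} collects background, and Section~\ref{sec_method} describes the scheme and the networks.
Section~\ref{sec_analysis} proves \eqref{eq_intro} and applies it to the Fisher--KPP equation and to finite training sets.
Section~\ref{sec_sharp} contains the counterexamples.
The finite element estimates are proved in the Appendix.

\section{Preliminary}\label{sec_prelim}
We write $F^k$ for the $k$-fold composition of $F$, and $X_\Cx$ for the complexification of a real Hilbert space $X$.
Let $H=\sum_jH_j$ be the expansion at $0$ of a holomorphic map between normed spaces into homogeneous polynomials.
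We write $\norm{H_j}$ for the supremum on the unit ball, and $\check H_j$ for the associated symmetric multilinear map.
The polarization formula is
\begin{equation}\label{eq_polar}
\check H_j(u_1,\dots,u_j)=\frac1{j!}\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}H_j\Bigl(\sum_{i\in I}u_i\Bigr),
\end{equation}
so the multilinear norm satisfies $\norm{H_j}\le\norm{\check H_j}\le(2e)^j\norm{H_j}$.
If $H(0)=0$, set $[H]_r=\sum_{j\ge1}r^j\norm{\check H_j}$.
For a homogeneous polynomial $p$ of degree $j$, replacing one argument at a time gives
\begin{equation}\label{eq_compose}
[p\circ H-p\circ H']_r\le j\,\norm{\check p}\,\max\{[H]_r,[H']_r\}^{j-1}\,[H-H']_r .
\end{equation}
We use the following two classical results.

\begin{lemma}[Two-constants theorem \cite{ransford1995}]\label{lemma_two}
Let $O\subset\Cx$ be a bounded domain, $I\subset O$ a closed segment of positive length, and $Z\subset O$ compact.
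There is $\theta\in(0,1]$ such that $\sup_Z\norm\varphi\le(\sup_I\norm\varphi)^\theta$ for every holomorphic map $\varphi$ from $O$ into the unit ball of a Banach space.
\end{lemma}

\begin{lemma}[Fractional powers \cite{balakrishnan1960}]\label{lemma_frac}
Let $W_1,W_2$ be operators on a finite-dimensional complex normed space.
Suppose $\norm{(\sigma+W_i)^{-1}}\le\Gamma/(\sigma+a)$ for all $\sigma\ge0$, where $a>0$.
Then $\norm{W_1^t-W_2^t}\le\Gamma^2a^{t-1}\norm{W_1-W_2}$ for $0<t\le1$.
\end{lemma}
Indeed, for $t<1$ Balakrishnan's formula gives
\[
W_1^t-W_2^t=\frac{\sin\pi t}{\pi}\int_0^\infty\sigma^t(\sigma+W_1)^{-1}(W_1-W_2)(\sigma+W_2)^{-1}\,d\sigma ,
\]
and $\int_0^\infty\sigma^t(\sigma+a)^{-2}d\sigma=a^{t-1}\pi t/\sin\pi t$.

\section{Methodology}\label{sec_method}
\subsection{Semilinear parabolic problem and its discretization}
Let $\Omega=(0,1)^d$ with $d\le3$, and consider
\[
v_t-\Delta v=g(v)\ \text{ in }\Omega\times(0,T),\qquad v=0\ \text{ on }\partial\Omega\times(0,T).
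\]
Let $V_h\subset H_0^1(\Omega)$ be the space of Lagrange elements of fixed degree on a shape-regular, quasi-uniform simplicial mesh.
Its dimension is $N\sim h^{-d}$.
Let $P_h$ be the $L^2$ projection onto $V_h$, and let $\Delta_h$ be the discrete Laplacian.
With $\dt=T/N_t$, the forward Euler scheme with exact quadrature is
\[
u^{n+1}=\Psi(u^n),\qquad \Psi(u)=u+\dt\,\bigl(\Delta_hu+P_hg(u)\bigr).
\]
For $g(v)=v-v^2$ this is the Fisher--KPP scheme analyzed in \cite{zhang2026}.
We work in the Hilbert space
\[
X=V_h,\qquad \norm u=\norm{\Delta_hu}_{L^2(\Omega)} .
\]
This discrete $H^2$ norm controls the $L^2$, $H^1$ and $L^\infty$ norms uniformly in $h$.
Fix constants $\beta>0$, $R\ge1$ and $K\ge2$.

\begin{assumption}[Scheme]\label{ass_scheme}
The reaction $g$ is a polynomial with $g(0)=0$, and $g'(0)$ is not a Dirichlet eigenvalue of $-\Delta$.
The mesh size $h$ is sufficiently small, $\dt\ge\beta h^2$, and the CFL condition $\dt\,\lambda_{\max}(-\Delta_h)\le2-\beta$ holds.
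\end{assumption}

\begin{assumption}[Admissible data]\label{ass_data}
The set $\calA\subset X$ is convex, $0\in\calA$, and $\calA-\calA$ contains the closed ball of radius $1/K$ centered at $0$.
\end{assumption}

\begin{assumption}[Numerical boundedness]\label{ass_bounded}
We have $\norm{\Psi^n(u)}\le R$ for $u\in\calA$ and $0\le n\le N_t$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass_bounded} is the analogue in our norm of the boundedness assumption in \cite{zhang2026}.
By the inverse inequality, it holds whenever the exact solutions are bounded in $H^2$ and the usual $O(h^2+\dt)$ estimate in $L^2$ holds at every step.
\end{remark}

\subsection{Network structure}
The network applies one block $F:X\to X$ a total of $m$ times.
Its hidden states are $F^k(u)$, and its output is $F^m(u)$, expanded in the finite element basis.
The definitions below make sense in any finite-dimensional real Hilbert space $X$.

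\begin{definition}[Stable analytic block]\label{def_block}
A map $F(u)=A_0u+\frac1m\NN(u)$ is a \emph{block} if the following hold.
\begin{enumerate}[label=(\roman*)]
\item The matrix $A_0$ has spectrum in $[-1+1/K,\,1+K/m]$.
It is self-adjoint for some inner product $\ip{\cdot,\cdot}_F$ with $K^{-1}\norm u\le\norm u_F\le K\norm u$.
\item The map $\NN$ is real on real vectors.
It is holomorphic and bounded by $K$ on the $1/K$-neighborhood in $X_\Cx$ of the real ball of radius $R$.
\item We have $\norm{F^k(u)}\le R$ for $u\in\calA$ and $0\le k\le m$.
\end{enumerate}
\end{definition}

\begin{remark}[Examples]
The layer of \cite{zhang2026} has $\NN(u)=\mathsf C\,\sigma(\mathsf Bu+\mathsf b)$, with $A_0,\mathsf B,\mathsf C,\mathsf b$ learnable.
For $\sigma=\tanh$, condition (ii) holds at any width if $\norm{\mathsf B}_{X\to\ell^\infty}\le K$ and $\norm{\mathsf C}_{\ell^\infty\to X}\le K/3$.
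Only the bound on $\NN$ is used, so larger weights and deeper branches are also allowed.
A nonsymmetric part of size $O(1/m)$ in the linear branch can be moved into $\NN$.
Every real polynomial map is a locally uniform limit on $X_\Cx$ of shallow $\tanh$ networks, as one sees by taking difference quotients of $\tanh$.
By Lemma~\ref{lemma_scheme} below, there are therefore $\tanh$ blocks with a fixed $K$ and arbitrarily small terminal error.
\end{remark}

The next definition lists the properties of the solver that we use.

\begin{definition}[Reference block]\label{def_ref}
A block $G$ is a \emph{reference block} if $G(0)=0$, if its matrix $A_0$ equals $L:=DG(0)$ and is self-adjoint in $X$, and if the following hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\norm{(I-L^m)^{-1}}\le K$.
\item For $0\le x\le\sqrt m$, at most $(2+x)^K$ eigenvalues of $L^m$, counted with multiplicity, have modulus at least $e^{-x}$.
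\end{enumerate}
\end{definition}

Terminal data cannot detect a full rotation inside a multiple eigenspace.
Either alternative below excludes such rotations.

\begin{assumption}[No aliasing]\label{ass_alias}
At least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item For the block $F$, the skew-adjoint part of $D\NN(0)$ has norm at most $2\pi-1/K$.
Here the adjoint and the norm refer to $\ip{\cdot,\cdot}_F$.
\item The eigenvalues of $L^m$ that exceed $e^{-\sqrt m/K}$ are simple, and their logarithms are at least $1/K$ apart.
\end{enumerate}
\end{assumption}
All of these conditions remain true when $K$ is increased.

\section{Hidden State Analysis}\label{sec_analysis}
In statements about blocks, the positive constants $C,c,\theta,\rho$ depend only on $R$ and $K$.
In statements about the scheme they may also depend on $g,T,\beta,d$, the polynomial degree, and the shape-regularity and quasi-uniformity constants.
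They never depend on $h$, $N_t$, $m$ or $\dim X$.

\subsection{Preparation for analysis: the scheme and propagation of smallness}

\begin{lemma}[The scheme is a reference block]\label{lemma_scheme}
Suppose Assumptions~\ref{ass_scheme} and \ref{ass_bounded} hold.
There are constants $m_0$ and $K_0$ with the following property.
If $m\ge m_0$ divides $N_t$ and $K\ge K_0$, then $G=\Psi^{N_t/m}$ is a reference block.
If $d=1$, it satisfies Assumption~\ref{ass_alias}(b).
\end{lemma}
The proof uses standard finite element estimates and is given in Appendix~\ref{sec_appendix}.

\begin{lemma}[Propagation of smallness]\label{lemma_propagation}
Suppose Assumption~\ref{ass_data} holds, and let $F,G$ be blocks.
There is $\rho\in(0,1]$ such that, for $k\le m$, the maps $F^k$ and $G^k$ are holomorphic, bounded by $C$ and $C$-Lipschitz on the complex $2\rho$-neighborhood of $\calA$.
Moreover, $H=F^k-G^k$ satisfies
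\begin{align}
\norm{H_j(u)}&\le C^{j+1}\sup_{0\le s\le1}\norm{H(su)}^\theta\qquad(u\in\calA),\label{eq_ray}\\
\norm{H_j}&\le C^{j+1}\sup_{\calA}\norm H^\theta,\label{eq_jets}\\
\sup_\calA\norm H&\le C\sup_{\norm u\le\rho/2}\norm{H(u)}^\theta.\label{eq_out}
\end{align}
\end{lemma}

\begin{proof}
Consider the $1/(2K)$-neighborhood of the real ball of radius $R$.
By Cauchy's estimate, $F$ is $(1+C/m)$-Lipschitz there in the norm $\norm\cdot_F$.
A trajectory that starts within $2\rho$ of $u\in\calA$ therefore stays within $C\rho<1/(2K)$ of the trajectory of $u$ for $m$ steps.
The same holds for $G$, which proves the first claim.

For $u\in\calA$, the map $s\mapsto H(su)$ is holomorphic and bounded on the $\rho/R$-neighborhood of $[0,1]$.
Lemma~\ref{lemma_two} with $I=[0,1]$, followed by Cauchy's estimate at $s=0$, gives \eqref{eq_ray}.
The same lemma with $I=[0,\rho/(2R)]$ and $Z=\{1\}$ gives \eqref{eq_out}.

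If $u_1,\dots,u_j\in\calA$, then every sum in \eqref{eq_polar} belongs to $j\calA$.
Hence $\norm{\check H_j(u_1,\dots,u_j)}\le(2e)^j\sup_\calA\norm{H_j}$.
Every unit vector of $X_\Cx$ has the form $K(a_1-a_2+ia_3-ia_4)$ with $a_1,\dots,a_4\in\calA$.
Multilinearity now gives \eqref{eq_jets}.
\end{proof}

In the next two subsections, $F$ is a block, $G$ is a reference block, and Assumptions~\ref{ass_data} and \ref{ass_alias} hold.
We suppose that
\begin{equation}\label{eq_local}
\norm{F^m(u)-G^m(u)}\le e^{-\Lambda}\quad\text{for }u\in X_\Cx,\ \norm u\le1/\Xi,
\qquad\text{where }2\le\Lambda\le\min\{\sqrt m,\Xi\}.
\end{equation}
We fix $1\le k\le m$, put $t=k/m$ and $\ell=\Lambda/(40K)$, and suppose that
\begin{equation}\label{eq_large}
t\Lambda\ge C_0\log\Xi .
\end{equation}
The constant $C_0$ is chosen after all the others.
Thus $\ell$, $\Xi$ and $m$ are as large as we wish, and $e^{\ell}$ exceeds any fixed power of $\Xi$.
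Also $1/t\le\Xi$ and $\ell/m\le m^{-1/2}$.

\subsection{The linear part of the network}
We first show that the network has an equilibrium next to that of the scheme.

\begin{lemma}[Equilibrium]\label{lemma_fixed}
There is $u_*\in X$ with $F(u_*)=u_*$ and $\norm{u_*}\le Ce^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $\Phi=I-F^m$.
By \eqref{eq_local} and Cauchy's estimate, $\norm{\Phi(0)}\le e^{-\Lambda}$ and $\norm{D\Phi(0)-(I-L^m)}\le\Xi e^{-\Lambda}$.
Hence $\norm{D\Phi(0)^{-1}}\le2K$.
The second derivative of $\Phi$ is bounded by $C$ on the ball of radius $\rho$.
By the inverse function theorem, $\Phi$ is injective on a real ball of radius $c$, and it has a zero $u_*$ with $\norm{u_*}\le Ce^{-\Lambda}$.
The point $F(u_*)$ is also a zero of $\Phi$, and $\norm{F(u_*)}\le C\norm{u_*}+K/m<c$.
Therefore $F(u_*)=u_*$.
\end{proof}

Define $\widetilde F(u)=F(u_*+u)-u_*$ and $A=D\widetilde F(0)=A_0+\frac1mD\NN(u_*)$.
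On the complex ball of radius $\rho$ we have
\begin{equation}\label{eq_shift}
\norm{\widetilde F(u)-Au}\le\frac Cm\norm u^2,\qquad
\norm{\widetilde F^j(u)-F^j(u)}\le Ce^{-\Lambda}\quad(j\le m).
\end{equation}
Together with \eqref{eq_local} and Cauchy's estimate, this gives
\begin{equation}\label{eq_linear_fit}
\norm{A^m-L^m}\le C\Xi e^{-\Lambda}\le e^{-20\ell}.
\end{equation}

\begin{lemma}[Smoothing and logarithmic convexity]\label{lemma_convex}
For $1\le j\le m$ we have $\norm{A^j(A-I)}_F\le C/j$.
If $w\in X$ and $\norm{Aw}_F\ge e^{-2\ell/m}\norm w_F$, then $\norm{A^mw}_F\ge ce^{-2\ell}\norm w_F$.
\end{lemma}

\begin{proof}
Norms and adjoints in this proof refer to $\ip{\cdot,\cdot}_F$.
Since $\norm{A-A_0}\le C/m$, we have $\norm{(\zeta-A)^{-1}}\le2/\operatorname{dist}(\zeta,\operatorname{spec}A_0)$ whenever this distance is at least $2C/m$.
Let $\gamma$ be the boundary of the convex hull of the disc $|\zeta|\le1-1/(2K)$ and the point $1+C'/m$, with $C'$ large.
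Then $\norm{(\zeta-1)(\zeta-A)^{-1}}\le C$ on $\gamma$, and $\int_\gamma|\zeta|^j|d\zeta|\le C/j$.
Cauchy's formula gives the first claim.

For the second claim, let $\norm w=1$ and $q=\norm{Aw}\ge1-1/(2K)$.
Put $a=(A-q)w$ and $b=(A+q)a=A^2w-q^2w$.
Since $\ip{(A+q)a,a}\ge\norm a^2/(3K)$, we have $\norm a\le3K\norm b$.
The operator $A-A^*$ is real and skew, so
\[
\ip{b,w}=\ip{(A-A^*)Aw,w}=\ip{(A-A^*)a,w}\ge-\frac Cm\norm b .
\]
Consequently $\norm{A^2w}^2=q^4+2q^2\ip{b,w}+\norm b^2\ge q^4-C/m^2$.
The ratios $q_j=\norm{A^{j+1}w}/\norm{A^jw}$ thus satisfy $q_{j+1}^2\ge q_j^2-C/m^2$ as long as $q_j\ge1-1/(2K)$.
If $q_0\ge e^{-2\ell/m}$, induction gives $q_j^2\ge e^{-4\ell/m}-C/m$ for all $j<m$.
Multiplying these inequalities proves the claim.
\end{proof}

The next lemma separates the slow modes, which the data determine, from the fast ones.

\begin{lemma}[Slow and fast coordinates]\label{lemma_split}
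There are an $A$-invariant subspace $X_f\subset X_\Cx$ and linear coordinates $u\leftrightarrow(\xi,w)\in\Cx^J\times X_f$ with the following properties.
The norm $|u|=\sum_i|\xi_i|+\norm w_F$ is equivalent to $\norm u$ within a factor $\Xi^C$.
There are $\mu_1,\dots,\mu_J\in(0,1+K/m]$ such that the map $A'(\xi,w)=(\mu_1\xi_1,\dots,\mu_J\xi_J,Aw)$ satisfies
\[
|A-A'|\le\frac{e^{-8\ell}}m .
\]
Moreover, $\norm{Aw}_F\le e^{-2\ell/m}\norm w_F$ for $w\in X_f$.
\end{lemma}

\begin{proof}
By Definition~\ref{def_ref}(ii), there is $x_0\in[3\ell,4\ell]$ whose distance from $-\log|s|$ is at least $\Xi^{-C}$ for every eigenvalue $s$ of $L^m$.
Let $\mu_1,\dots,\mu_J$ be the eigenvalues of $L$ with $|\mu_i|^m>e^{-x_0}$, and let $P$ be the orthogonal projection onto their eigenvectors.
Then $J\le\Xi^C$, and $\mu_i>0$ because $(1-1/K)^m<e^{-4\ell}$.
Define
\[
\calS=\{s\in\Cx:\ e^{-x_0}<|s|<e^{K+1},\ |\arg s|<1/(4K)\}.
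\]
On $\partial\calS$ we have $\norm{(s-L^m)^{-1}}\le e^{5\ell}$.
By \eqref{eq_linear_fit}, the resolvent of $A^m$ exists there and differs from that of $L^m$ by at most $2e^{-10\ell}$.
Let $P'$ be the Riesz projection of $A^m$ associated with $\calS$.
It is real, it commutes with $A$, and $\norm{P'-P}\le Ce^{-10\ell}$.

We claim that every eigenvalue $\mu$ of $A$ on the range of $P'$ is the principal $m$-th root of $\mu^m$.
We know that $|\mu|\ge e^{-4\ell/m}$.
The numerical range of $A$ gives $\operatorname{Re}\mu\ge-1+1/(2K)$.

Under Assumption~\ref{ass_alias}(a), the numerical range also gives $m|\operatorname{Im}\mu|\le2\pi-1/K+Ce^{-\Lambda}$.
Hence $\operatorname{Re}\mu>0$ and $m|\arg\mu|\le2\pi-1/(2K)$.
Since $\mu^m\in\calS$, the number $m\arg\mu$ is within $1/(4K)$ of $2\pi\mathbb Z$.
It is therefore within $1/(4K)$ of $0$, as claimed.

Under Assumption~\ref{ass_alias}(b), consider the discs of radius $2e^{-20\ell}$ centered at the numbers $\mu_i^m$.
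They are disjoint.
Since $L^m$ is self-adjoint and \eqref{eq_linear_fit} holds, they contain all eigenvalues of $A^m$ in $\calS$, and each contains exactly one, counted with algebraic multiplicity.
A nonreal $\mu$ and its conjugate would contribute two eigenvalues to the same disc.
So $\mu$ is real, and hence positive.
This proves the claim.

It follows that
\[
(A-I)P'=\frac1{2\pi i}\int_{\partial\calS}(s^{1/m}-1)(s-A^m)^{-1}\,ds,
\]
and the same formula holds for $L$ and $P$.
Since $|s^{1/m}-1|\le C\ell/m$ on $\partial\calS$, we obtain
\begin{equation}\label{eq_slow}
\norm{(A-I)P'-(L-I)P}\le e^{-9\ell}/m .
\end{equation}
Let $X_f=\ker P'$ and $w=(I-P')u$.
Let $\xi$ be the coordinates of $PP'u$ in an orthonormal eigenbasis of $L$.
The equivalence of norms follows from $J\le\Xi^C$ and the bound on $P'-P$.
The bound on $A-A'$ follows from \eqref{eq_slow}.

Finally, for $w\in X_f$ we have $\norm{Pw}\le Ce^{-10\ell}\norm w$.
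With \eqref{eq_linear_fit} this gives $\norm{A^mw}\le2e^{-3\ell}\norm w$.
As $\ell$ is large, Lemma~\ref{lemma_convex} forces $\norm{Aw}_F\le e^{-2\ell/m}\norm w_F$ for real $w\in X_f$.
Taking real and imaginary parts extends this to all of $X_f$.
\end{proof}

\subsection{The composition operator}
Set
\[
n=\lfloor c_1t\ell/\log\Xi\rfloor ,
\]
where $c_1\le1/(4K)$ will be fixed in the proof of Proposition~\ref{prop_local}.
No constant in this subsection depends on $c_1$.
By \eqref{eq_large} we have $n\ge1$, and clearly $Kn\le\ell/4$.

Let $\calP$ be the space of polynomial maps $p:X_\Cx\to X_\Cx$ of degree at most $n$ with $p(0)=0$.
We give it the norm $\max_j\norm{p_j}$.
Let $Up$ and $Vp$ be the Taylor polynomials of degree $n$ of $p\circ\widetilde F$ and $p\circ G$.
Both $\widetilde F$ and $G$ fix $0$, so $U^jp$ and $V^jp$ are the Taylor polynomials of $p\circ\widetilde F^j$ and $p\circ G^j$.
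The next lemma says that $U^k$ is almost a fractional power of $U^m$.

\begin{lemma}[Intermediate powers from the terminal power]\label{lemma_koopman}
Let $\delta=e^{-\ell}$. Then
\[
\norm{(\sigma+U^m)^{-1}}\le\frac{\Xi^{Cn}}{\sigma}\quad(\sigma\ge2\delta),
\qquad
\norm{U^k-(U^m+2\delta)^t}\le\Xi^{Cn}\delta^t .
\]
The same estimates hold for $V$.
\end{lemma}

\begin{proof}
We treat $U$.
The operator $V$ is the special case $F=G$, in which Assumption~\ref{ass_alias}(a) holds because $D\NN(0)=0$.

We give the domain of $p\in\calP$ the norm $|\cdot|$ of Lemma~\ref{lemma_split}, and use the norm $[p]_r$ on $\calP$.
The radius $r=\Xi^{-C}$ is chosen in Step 2.
This norm is equivalent to the original one within a factor $\Xi^{Cn}$.
It therefore suffices to prove the estimates in the new norm with $\Xi^C$ in place of $\Xi^{Cn}$.

Write $\zeta=e^{(x+iy)/m}$ with $|y|\le\pi m$.
Put $Y=\Xi^3$ and define
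\[
\calD=\{0\}\cup\{\zeta:\ x<-\ell-|y|/Y\}\cup\{\zeta:\ |y|<1,\ x<Kn+1\}.
\]
This is a neighborhood of $0$ with a thin sector attached along the positive axis.

\medskip\noindent
\emph{Step 1: the linear part.}
Let $U_0p=p\circ A'$. We show that
\begin{equation}\label{eq_res0}
\norm{(\zeta-U_0)^{-1}}\le Cm\qquad\text{for all }\zeta\notin\calD .
\end{equation}
The operator $U_0$ preserves degrees, so this estimate does not depend on $r$.

Suppose first that $x\ge-3\ell/2$.
The space $(X_\Cx,|\cdot|)$ is the $\ell^1$ sum of $J$ lines and $X_f$.
The norm of a multilinear map on it is therefore the maximum of the norms of its restrictions to products of these summands.
The operator $U_0$ acts on each restriction separately.
If all factors are lines, it multiplies by a number in $[0,e^{Kn/m}]$.
Since $|y|\ge1$ or $x\ge Kn+1$, that number is at distance at least $c/m$ from $\zeta$.
If some factor is $X_f$, then $U_0$ acts with norm at most
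\[
e^{(Kn-2\ell)/m}\le e^{-7\ell/(4m)}\le|\zeta|-c/m .
\]
This proves \eqref{eq_res0} in the first case.

Suppose next that $x<-3\ell/2$.
Since $\zeta\notin\calD$, we have $|y|>Y\ell/2$ and $|x|\le3|y|/Y$.
In particular $|\zeta-1|\ge c|y|/m$.
By Lemma~\ref{lemma_convex}, $|(A')^j(A'-I)|\le C/j$.
Hence \eqref{eq_compose} gives a number $\Gamma$ with $1\le\Gamma\le Cn$ such that
\[
\norm{U_0^j}\le\Gamma,\qquad j\,\norm{U_0^j(U_0-I)}\le\Gamma\qquad(0\le j\le m/n).
\]
Take $j=\lceil4\Gamma/|\zeta-1|\rceil$.
Then $j\le C\Gamma m/|y|\le m/n$ and $|\zeta|^j\ge e^{-C\Gamma/Y}\ge1/2$.
For $p\in\calP$ and $p'=(\zeta-U_0)p$ we have the identities
\[
\zeta^jp=U_0^jp+\sum_{i<j}\zeta^{j-1-i}U_0^ip',\qquad
(\zeta-1)U_0^jp=U_0^jp'+U_0^j(U_0-I)p .
\]
They imply $\frac12[p]_r\le\frac14[p]_r+(\Gamma/|\zeta-1|+j\Gamma)[p']_r$.
Thus $[p]_r\le C\Gamma^2m|y|^{-1}[p']_r\le m[p']_r$, which proves \eqref{eq_res0} in the second case.

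\medskip\noindent
\emph{Step 2: the nonlinear part.}
If $r\le\Xi^{-C}$, then Lemma~\ref{lemma_split}, \eqref{eq_shift} and Cauchy's estimates give
\[
[\widetilde F-A']_r\le\frac rm\bigl(e^{-8\ell}+\Xi^Cr\bigr),\qquad [A']_r\le r(1+K/m),
\]
where values are also measured in $|\cdot|$.
By \eqref{eq_compose},
\[
\norm{U-U_0}\le\frac{Cn}m\bigl(e^{-8\ell}+\Xi^Cr\bigr).
\]
We fix $r$ to be a sufficiently large power of $1/\Xi$.
The right side is then at most half the reciprocal of the bound in \eqref{eq_res0}.
By a Neumann series, the spectrum of $U$ lies in $\calD$, and $\norm{(\zeta-U)^{-1}}\le Cm$ on $\partial\calD$.
On this curve $|d\zeta|\le C|dz|/m$, where $z=x+iy$.
Every function $\varphi$ that is holomorphic near $\overline\calD$ therefore satisfies
\begin{equation}\label{eq_calculus}
\norm{\varphi(U)}\le C\int_{\partial\calD}|\varphi(\zeta)|\,|dz| .
\end{equation}

\medskip\noindent
\emph{Step 3: functional calculus.}
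For $\zeta\in\overline\calD$, the number $s=\zeta^m$ satisfies $|s|\le\delta$ or $|\arg s|\le1$.
The curve $\partial\calD$ has two parts.
On the thin part, where $|y|\le1$, we have $\operatorname{Re}s>0$ and $\zeta^k=s^t$.
Its length in the variable $z$ is at most $C\ell$.
On the remaining part we have $|s|=\delta e^{-|y|/Y}$.

For $\sigma\ge2\delta$, take $\varphi=s/(\sigma+s)$.
Its modulus is at most $1$ on the thin part and at most $e^{-|y|/Y}$ on the rest.
By \eqref{eq_calculus}, $\norm{I-\sigma(\sigma+U^m)^{-1}}\le C(\ell+Y)$.
This is the first estimate.

Now take $\varphi=\zeta^k-(s+2\delta)^t+(2\delta)^t$.
On the thin part,
\[
|(s+2\delta)^t-s^t|\le\int_0^{2\delta}t\,\sigma^{t-1}d\sigma=(2\delta)^t ,
\]
so $|\varphi|\le4\delta^t$.
On the rest, $|\varphi|\le|s|^t+\delta^{t-1}|s|\le2\delta^te^{-t|y|/Y}$.
By \eqref{eq_calculus}, $\norm{\varphi(U)}\le C\delta^t(\ell+Y/t)\le\Xi^C\delta^t$.
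This gives the second estimate.
\end{proof}

\subsection{Hidden state error}

\begin{proposition}[Local terminal fit controls all hidden states]\label{prop_local}
Let $F$ be a block and $G$ a reference block.
Suppose Assumptions~\ref{ass_data} and \ref{ass_alias} and the estimate \eqref{eq_local} hold. Then
\[
\sup_{\calA}\norm{F^k-G^k}\le C\exp\Bigl(-c\,\frac km\,\frac\Lambda{\log\Xi}\Bigr),\qquad1\le k\le m .
\]
\end{proposition}

\begin{proof}
The left side is at most $2R$, so we may assume \eqref{eq_large}.
The Taylor coefficients of degree $j$ of $\widetilde F^m$ and $G^m$ have norm at most $C^j$.
By \eqref{eq_local} and \eqref{eq_shift}, they differ by at most $C\Xi^je^{-\Lambda}$.
Hence \eqref{eq_compose} gives $\norm{U^m-V^m}\le\Xi^{Cn}e^{-\Lambda}$.

Apply Lemma~\ref{lemma_frac} to $U^m+2\delta$ and $V^m+2\delta$ with $a=2\delta$, and use Lemma~\ref{lemma_koopman}.
Since $e^{-\Lambda}\le\delta$, this gives
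\[
\norm{U^k-V^k}\le\Xi^{Cn}\bigl(\delta^t+\delta^{t-1}e^{-\Lambda}\bigr)\le\Xi^{C_1n}e^{-t\ell},
\]
where $C_1$ does not depend on $c_1$.
We fix $c_1\le1/(2C_1)$, so that the right side is at most $e^{-t\ell/2}$.

Now apply $U^k-V^k$ to the identity map, which belongs to $\calP$.
We find that the Taylor coefficients of $\widetilde F^k-G^k$ of degree at most $n$ are bounded by $e^{-t\ell/2}$.
Those of degree $j>n$ are bounded by $C\rho^{-j}$.
Summing the series and using \eqref{eq_shift}, we obtain
\[
\sup_{\norm u\le\rho/2}\norm{F^k(u)-G^k(u)}\le C\bigl(e^{-t\ell/2}+2^{-n}+e^{-\Lambda}\bigr)\le C\exp\Bigl(-\frac{ct\Lambda}{\log\Xi}\Bigr).
\]
The estimate \eqref{eq_out} extends this bound to $\calA$.
\end{proof}

We can now prove the main result.

\begin{theorem}[The hidden states are the time steps]\label{thm_main}
Let $F$ be a block and $G$ a reference block.
Suppose Assumptions~\ref{ass_data} (admissible data) and \ref{ass_alias} (no aliasing) hold.
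Put
\[
\varepsilon=\sup_{u\in\calA}\norm{F^m(u)-G^m(u)},\qquad\Lambda=\min\{\log(1/\varepsilon),\sqrt m\},
\]
and suppose $\Lambda\ge2$. Then
\begin{equation}\label{eq_main}
\sup_{u\in\calA}\norm{F^k(u)-G^k(u)}\le C\exp\Bigl(-c\,\frac km\,\frac\Lambda{\log\Lambda}\Bigr),\qquad1\le k\le m .
\end{equation}

In particular, suppose Assumptions~\ref{ass_scheme}--\ref{ass_bounded} hold and $m$ divides $N_t$.
Then \eqref{eq_main} holds for the finite element Euler scheme $G=\Psi^{N_t/m}$ and every block $F$ if $d=1$.
If $d=2,3$, it holds for every block that satisfies Assumption~\ref{ass_alias}(a).
The constants are independent of $h$, $\dt$, the depth $m$ and the width of $F$.
\end{theorem}

\begin{proof}
We may assume that $\Lambda$ is large, and hence that $m$ is large.
By \eqref{eq_jets}, $\norm{F^m-G^m}\le C\varepsilon^\theta\le e^{-\theta\Lambda/2}$ on a complex ball of radius $c$.
Thus \eqref{eq_local} holds with $\theta\Lambda/2$ in place of $\Lambda$ and with $\Xi=\Lambda$.
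Proposition~\ref{prop_local} gives \eqref{eq_main}.
The statement about the scheme follows from Lemma~\ref{lemma_scheme}.
\end{proof}

\begin{remark}[The block is the numerical step]
Since $F$ is $C$-Lipschitz, \eqref{eq_main} also bounds $\norm{F(w)-G(w)}$ at every state $w=G^k(u)$ with $u\in\calA$ and $k<m$.
The learned block therefore agrees with the numerical update on the states that the solver visits at positive times.
\end{remark}

\subsection{Fisher--KPP: the scheme or the PDE}
Theorem~\ref{thm_main} is accurate enough to resolve the discretization error.
Let $v(\tau;u)$ denote the exact solution at time $\tau$ with initial value $u$.

\begin{corollary}\label{cor_kpp}
Let $g(v)=v-v^2$, and let $F$ and $G$ be as in the second part of Theorem~\ref{thm_main}.
Suppose $\calA$ contains the ball of radius $1/K$ centered at $0$, and fix $t_0\in(0,1)$.
There are $C,c>0$, depending also on $t_0$, such that the following holds for small $h$.
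Suppose $m\ge\log^3(1/h)$ and
\[
\sup_{\calA}\norm{F^m-\Psi^{N_t}}_{L^2}\le h^{C\log\log(1/h)} .
\]
Then for $t_0m\le k\le m$,
\begin{align*}
\norm{F^k(u)-G^k(u)}_{L^2}&\le\dt^3&&\text{for all }u\in\calA,\\
\norm{F^k(u)-P_hv(kT/m;u)}_{L^2}&\ge c\,\dt^2&&\text{for some }u\in\calA .
\end{align*}
\end{corollary}

\begin{proof}
The inverse inequality gives $\norm\cdot\le Ch^{-2}\norm\cdot_{L^2}$ on $X$.
Hence $\Lambda/\log\Lambda$ exceeds any prescribed multiple of $\log(1/h)$ when $C$ is large.
The first estimate follows from \eqref{eq_main}.

Let $\psi$ be a first eigenfunction of $-\Delta_h$ with $\norm\psi_{L^2}=1$.
Its eigenvalue $\lambda$ lies in $[\pi^2,C]$.
Put $\tau=kT/m$ and $u=s\psi$, with $s>0$ small.
Linearization at $0$ gives
\begin{align*}
(G^k(u),\psi)_{L^2}&=s\bigl(1-\dt(\lambda-1)\bigr)^{\tau/\dt}+O(s^2)\le se^{\tau(1-\lambda)}(1-c\dt)+Cs^2,\\
(v(\tau;u),\psi)_{L^2}&=se^\tau(e^{\tau\Delta}\psi,\psi)_{L^2}+O(s^2)\ge se^{\tau(1-\lambda)}-Cs^2 .
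\end{align*}
The first line uses $\log(1-x)\le-x-x^2/2$.
The second uses Jensen's inequality for the spectral measure of $\psi$, whose mean is $\norm{\nabla\psi}_{L^2}^2=\lambda$.
If $s$ is a small multiple of $\dt$, the two quantities differ by at least $c\dt^2$.
The second estimate now follows from the first.
\end{proof}

\subsection{Finite training sets}
It remains to exclude a network that fits only its training set.
Let the inputs $u_1,\dots,u_{N_s}$ be independent copies of $s\Sigma\omega$.
Here $s$ is uniform on $[0,1]$, and $\omega$ is independent of $s$ and uniform on the unit sphere of $X$.
The linear map $\Sigma$ sends the unit ball into $\calA$ and satisfies $\norm{\Sigma^{-1}}\le h^{-K}$.
This allows random fields with algebraically decaying spectra.

Let $\{F_{\mathbf w}:\mathbf w\in\Theta\}$ be a family of blocks, where $\Theta\subset[-W,W]^{N_p}$ and $W\ge2$.
We assume that $\norm{F_{\mathbf w}(u)-F_{\mathbf w'}(u)}\le W|\mathbf w-\mathbf w'|_\infty$ for $\norm u\le R$.
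The training loss is
\[
\mathcal L(\mathbf w)=\frac1{N_s}\sum_{i=1}^{N_s}\norm{F_{\mathbf w}^m(u_i)-\Psi^{N_t}(u_i)}_{L^2}^2 .
\]

\begin{theorem}[The training loss certifies the hidden states]\label{thm_samples}
Suppose $G$ and all $F_{\mathbf w}$ are as in the second part of Theorem~\ref{thm_main}.
For $0<\alpha<1$, put
\[
\varepsilon_{\mathbf w}^2=\mathcal L(\mathbf w)+\sqrt{\frac{N_p\log(mWN_s)+\log(1/\alpha)}{N_s}},
\qquad\Lambda_{\mathbf w}=\min\{\log(1/\varepsilon_{\mathbf w}),\sqrt m\}.
\]
With probability at least $1-\alpha$, all $\mathbf w\in\Theta$ and all $1\le k\le m$ satisfy
\[
\sup_{\calA}\norm{F_{\mathbf w}^k-G^k}\le C\exp\Bigl(-c\,\frac km\,\frac{\Lambda_{\mathbf w}}{\log(1/h)}\Bigr).
\]
\end{theorem}

\begin{proof}
Each term of the loss is bounded by $C$ and is $CmW$-Lipschitz in $\mathbf w$.
The set $\Theta$ has a $1/(mWN_s)$-net with at most $(CW^2mN_s)^{N_p}$ points.
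We apply Hoeffding's inequality at each point of the net.
With probability at least $1-\alpha$, the error $H=F_{\mathbf w}^m-G^m$ then satisfies
\[
\mathbb E\norm{H(s\Sigma\omega)}_{L^2}^2\le C\varepsilon_{\mathbf w}^2\qquad\text{for all }\mathbf w\in\Theta .
\]
Fix $\mathbf w$.
We may assume that $\Lambda_{\mathbf w}$ exceeds a large multiple of $\log(1/h)$.
The inverse inequality then gives $\mathbb E\norm{H(s\Sigma\omega)}^2\le e^{-\Lambda_{\mathbf w}}$.

The map $s\mapsto H(s\Sigma\omega)$ is bounded and $C$-Lipschitz.
Its supremum on $[0,1]$ is therefore at most $C(\int_0^1\norm{H(s\Sigma\omega)}^2ds)^{1/3}$.
By \eqref{eq_ray} and Jensen's inequality,
\[
\mathbb E\norm{H_j(\Sigma\omega)}^2\le C^{j+1}e^{-c\Lambda_{\mathbf w}} .
\]
The scalar homogeneous polynomials of degree $j$ form a rotation-invariant space of dimension at most $N^j$.
The reproducing kernel of this space on the sphere equals its dimension on the diagonal.
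Hence $\sup_\omega\norm{H_j(\Sigma\omega)}^2\le N^j\,\mathbb E\norm{H_j(\Sigma\omega)}^2$.

Using the bound on $\Sigma^{-1}$, and \eqref{eq_polar} to pass to complex vectors, we obtain $\norm{H_j}\le Ch^{-Cj}e^{-c\Lambda_{\mathbf w}}$.
Thus \eqref{eq_local} holds with $c\Lambda_{\mathbf w}$ in place of $\Lambda$ and with $\Xi=h^{-C}\ge\sqrt m$.
Proposition~\ref{prop_local} completes the proof.
\end{proof}

\begin{remark}[Sample size]
Suppose $N_p$, $\log W$ and $\log(1/\alpha)$ are polynomial in $1/h$, and $m\ge\log^5(1/h)$.
In the setting of Corollary~\ref{cor_kpp}, both conclusions then follow from $\exp(C\log^2(1/h))$ samples and a training loss below $\exp(-C\log^2(1/h))$.
This holds whichever optimizer produced the weights.
\end{remark}

\section{Sharpness examples}\label{sec_sharp}
We show that the rate in \eqref{eq_main} is optimal, and that weight tying, analyticity and the exclusion of aliasing are all needed.
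In the examples $\calA$ is the unit ball, $R=3$, and $m$ is even.

\begin{theorem}\label{thm_sharp}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{The rate is optimal.}
For a fixed $K$, there are reference blocks $F,G$ on $\R^3$ with $\Lambda$ arbitrarily large and $\sup_\calA\norm{F^{m/2}-G^{m/2}}\ge\exp(-C\Lambda/\log\Lambda)$.
\item \emph{Untied blocks.}
Let $g=0$ and $m=N_t$.
There are $m$ quadratic maps, each satisfying Definition~\ref{def_block}(i)--(ii) and Assumption~\ref{ass_alias}(a), whose composition equals $\Psi^m$.
Their hidden states are bounded by $R$, and the state at depth $m/2$ differs from $\Psi^{m/2}$ by at least $c$ at some point of $\calA$.
\item \emph{Finite smoothness and ReLU.}
For each integer $\nu\ge1$, the same failure occurs for a tied network in which $\NN$ is uniformly bounded in $C^\nu$ instead of holomorphic.
It also occurs for tied shallow ReLU blocks with uniformly Lipschitz $\NN$ and arbitrarily small terminal error.
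\item \emph{Aliasing.}
In the first part of Theorem~\ref{thm_main}, the bound $2\pi-1/K$ of Assumption~\ref{ass_alias}(a) cannot be replaced by $2\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $J$ be a large integer, $m\ge J^4$ and $\mu=e^{-1/m}$. Define
\begin{gather*}
p(x_1,x_2)=20^{-J}\sum_{0\le j<J}\frac{\operatorname{Re}\bigl((2\pi i)^j\bigr)}{j!}\,x_1^{2J-2j}x_2^j,\\
G(x)=\bigl(\mu x_1,\ \mu^2(x_2+x_1^2/m),\ \mu^{2J}x_3\bigr),\qquad
F(x)=G(x)+\frac{\mu^{2J}}m\,p(x_1,x_2)\,e_3 .
\end{gather*}
On the complex ball of radius $4$ we have $|p|\le e^{2\pi}(16/20)^J\le1$.
Also $p$ vanishes to second order at $0$.
Both maps are therefore reference blocks with an absolute constant $K$, and Assumption~\ref{ass_alias}(a) holds.
Since $p(ax_1,a^2x_2)=a^{2J}p(x_1,x_2)$, induction gives
\[
F^k(x)-G^k(x)=\frac{\mu^{2Jk}}m\sum_{0\le j<k}p\bigl(x_1,\,x_2+jx_1^2/m\bigr)\,e_3 .
\]
For real $0<|x_1|\le1$ and $|x_2|\le2$, Taylor's formula for the cosine gives
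\[
\bigl|20^Jp(x_1,x_2)-x_1^{2J}\cos(2\pi x_2/x_1^2)\bigr|\le(4\pi)^J/J! .
\]
For $k=m$ the cosines sum to zero.
Hence $\varepsilon\le(4\pi)^J/J!$ and $\Lambda\ge\frac12J\log J$.
For $k=m/2$ and $x=(\frac12,-\frac1{16},0)$, the cosines sum to $\cot(\pi/m)\ge m/4$.
The error at this point is at least
\[
(20e)^{-J}\bigl(4^{-J-1}-(4\pi)^J/J!\bigr)\ge e^{-6J}\ge\exp(-C\Lambda/\log\Lambda).
\]

(ii) Here $\Psi=L$ is linear.
Let $\psi,\psi'$ be orthonormal eigenvectors of $L$ whose indices do not depend on $h$.
Their eigenvalues $\mu,\mu'$ lie in $[1-C/m,1-c/m]$.
Put $\xi=\ip{u,\psi}$, $a_k=\sin(\pi k/m)$ and $S_k(u)=u+a_k\xi^2\psi'$.
For $0\le k<m$ define
\[
F_k(u)=S_{k+1}\bigl(LS_k^{-1}(u)\bigr)=Lu+(a_{k+1}\mu^2-a_k\mu')\,\xi^2\psi' .
\]
The coefficient of $\xi^2$ is $O(1/m)$.
The hidden state at depth $k$ is $S_k(L^ku)$.
It equals $L^mu$ at $k=m$, and it differs from $L^ku$ by $\mu^m\xi^2\psi'$ at $k=m/2$.

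(iii) We conjugate by a shear that commutes with $L^m$ but not with $L$.
Such shears are familiar from the study of centralizers; compare \cite{kopell1970}.
Choose the index of $\psi'$ so that $\mu'=\mu^\kappa$ with $\nu+1\le\kappa\le C$.
Define
\[
\chi(\xi)=|\xi|^\kappa\cos\Bigl(\frac{2\pi\log|\xi|}{m\log\mu}\Bigr),\qquad
F(u)=Lu+\bigl(\chi(\mu\xi)-\mu'\chi(\xi)\bigr)\psi' .
\]
The two terms in the last bracket differ only by a phase shift of $2\pi/m$.
The bracket is therefore $O(1/m)$ in $C^\nu$ on bounded sets.
By induction,
\[
F^k(u)=L^ku+\bigl(\chi(\mu^k\xi)-(\mu')^k\chi(\xi)\bigr)\psi' .
\]
The correction vanishes for $k=m$ and equals $-2(\mu')^{m/2}\chi(\xi)\psi'$ for $k=m/2$.
For the ReLU block, replace the bracket in the definition of $F$ by a sufficiently fine piecewise linear interpolant in $\xi$.

(iv) On $\R^2$, let $G=e^{-1/m}I$, and let $F$ be $G$ composed with the rotation by $2\pi/m$.
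With $A_0=G$, the skew part of $D\NN(0)$ has norm $me^{-1/m}\sin(2\pi/m)<2\pi$.
We have $F^m=G^m$ and $F^{m/2}=-G^{m/2}$.
\end{proof}

\section{Conclusion}
For stable weight-tied networks with analytic blocks and no aliasing, the hypothesis of \cite{zhang2026} holds layer by layer.
A small terminal error forces the hidden states to follow the solver, including its discretization error, with constants that do not deteriorate under mesh refinement.
The conclusion depends on the architecture.
The theory in \cite{zhang2026} uses tied ReLU blocks and its experiments use untied $\tanh$ blocks, and Theorem~\ref{thm_sharp} shows that tying alone or analyticity alone is not enough.

Several questions remain open.
We have not shown that a particular optimizer reaches a small loss, and we have kept the output basis fixed.
The rate in \eqref{eq_main} is optimal among reference blocks, but we do not know whether the Fisher--KPP scheme itself admits a H\"older rate or a polynomial sample bound.

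\section{Appendix}
\subsection{Proof of Lemma \ref{lemma_scheme}}\label{sec_appendix}
\begin{proof}
We use the standard Ritz projection and inverse estimates of \cite{thomee2006}.

\medskip\noindent
\emph{The nonlinear term.}
For $u\in X_\Cx$, let $w\in H^2\cap H_0^1$ solve $\Delta w=\Delta_hu$.
Then $u=R_hw$, where $R_h$ is the Ritz projection.
Since $\Omega$ is convex and $d\le3$,
\[
\norm w_{H^2}\le C\norm u,\qquad\norm{u-w}_{L^2}\le Ch^2\norm u,\qquad\norm u_{L^\infty}+\norm w_{L^\infty}\le C\norm u .
\]
The space $H^2\cap H_0^1$ is an algebra, so $\norm{w^j}_{H^2}\le C^j\norm u^j$.
It follows that
\[
\norm{P_h(u^j)-R_h(w^j)}_{L^2}\le\norm{u^j-w^j}_{L^2}+\norm{w^j-R_h(w^j)}_{L^2}\le C^jh^2\norm u^j .
\]
We have $\Delta_hR_h=P_h\Delta$ and $\norm{\Delta_h}_{L^2\to L^2}\le Ch^{-2}$.
Hence $\norm{P_h(u^j)}\le C^j\norm u^j$.

Write $\Psi=L_h+\dt\,Q$, where $L_h=I+\dt(\Delta_h+g'(0))$ and $Q(u)=P_h(g(u)-g'(0)u)$.
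The polynomial map $Q$ vanishes to second order at $0$, and it is bounded by $C$ on the complex ball of radius $R+2$.
The matrix $L_h$ is self-adjoint in $X$, with spectrum in $[-1+\beta/2,\,1+C\dt]$.

Let $b=N_t/m$, so that $L=L_h^b$.
On the ball of radius $R+2$, one step increases the norm by at most $C\dt$.
If $m\ge m_0$ and $\norm u\le R+1$, the first $b$ iterates therefore stay in that ball.
Consequently
\[
G(u)-Lu=\dt\sum_{0\le i<b}L_h^{b-1-i}Q(\Psi^i(u))=O(1/m).
\]
Together with Assumption~\ref{ass_bounded}, this shows that $G$ is a block with $G(0)=0$ and $A_0=DG(0)=L$.

\medskip\noindent
\emph{The spectrum.}
Let $\lambda_j$ and $\lambda_{j,h}$ be the eigenvalues of $-\Delta$ and $-\Delta_h$ in increasing order.
By \cite[Chapter 6]{strang1973}, $\lambda_{j,h}\ge\lambda_j$ for all $j$, and $\lambda_{j,h}\le\lambda_j+Ch^2\lambda_j^2$ whenever $h^2\lambda_j\le c$.
The eigenvalues of $L^m$ are
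\[
s_j=\bigl(1-\dt(\lambda_{j,h}-g'(0))\bigr)^{N_t}.
\]
If the base is not positive, then $|s_j|\le(1-\beta/2)^{N_t}<e^{-\sqrt m}$.
Otherwise $0<s_j\le e^{-T(\lambda_j-g'(0))}$.
So for $0\le x\le\sqrt m$, the inequality $|s_j|\ge e^{-x}$ implies $\lambda_j\le g'(0)+x/T$.
At most $C(1+x)^{d/2}$ indices satisfy this, which proves Definition~\ref{def_ref}(ii).
For small $h$ we also have $|\lambda_{j,h}-g'(0)|\ge c$ for all $j$.
Hence $|1-s_j|\ge c$, which proves Definition~\ref{def_ref}(i).

Finally, let $d=1$, so that $\lambda_j=\pi^2j^2$, and suppose $s_j>e^{-\sqrt m/K}$.
Since $h^2m\le T/\beta$, we have $h^2\lambda_j^2\le C(h^2+K^{-2})$.
For large $K$ and small $h$, this gives $0\le\lambda_{j,h}-\pi^2j^2\le1$.
The corresponding $\lambda_{j,h}$ are thus at least $\pi^2$ apart, and the numbers $\log s_j$ are at least $T\pi^2/2$ apart.
This is Assumption~\ref{ass_alias}(b).
\end{proof}

\begin{thebibliography}{99}
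\small
\bibitem{agmon1963} S. Agmon and L. Nirenberg. Properties of solutions of ordinary differential equations in Banach space. \emph{Comm. Pure Appl. Math.} 16, 1963.
\bibitem{ando1988} T. Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. \emph{Math. Z.} 197, 1988.
\bibitem{balakrishnan1960} A. V. Balakrishnan. Fractional powers of closed operators and the semigroups generated by them. \emph{Pacific J. Math.} 10, 1960.
\bibitem{bks1975} M. S. Birman, L. S. Koplienko and M. Z. Solomyak. Estimates of the spectrum of a difference of fractional powers of selfadjoint operators. \emph{Izv. Vyssh. Uchebn. Zaved. Mat.}, 1975.
\bibitem{carleman1932} T. Carleman. Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires. \emph{Acta Math.} 59, 1932.
\bibitem{chandramoorthy2026} N. Chandramoorthy, D. Sanz-Alonso and N. Waniorek. From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320, 2026.
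\bibitem{chen1995} T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Trans. Neural Netw.} 6, 1995.
\bibitem{dahlgren2026} I. Dahlgren, G. L. Marchetti and K. Kohn. Polynomial residual networks are generically identifiable. arXiv:2610.33738, 2026.
\bibitem{fefferman1994} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10, 1994.
\bibitem{flouris2026} K. Flouris. Structure-preserving fidelity diagnostics for partial differential equations. arXiv:2610.17483, 2026.
\bibitem{furuya2024} T. Furuya, K. Taniguchi and S. Okuda. Quantitative approximation for neural operators in nonlinear parabolic equations. arXiv:2410.02151, 2024.
\bibitem{koehler2025} F. Koehler and N. Thuerey. Neural emulator superiority: when machine learning for PDEs surpasses its training data. \emph{NeurIPS}, 2025.
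\bibitem{kopell1970} N. Kopell. Commuting diffeomorphisms. In \emph{Global Analysis}, Proc. Sympos. Pure Math. 14, 1970.
\bibitem{li2021} Z. Li, N. Kovachki, K. Azizzadenesheli, B. Liu, K. Bhattacharya, A. Stuart and A. Anandkumar. Fourier neural operator for parametric partial differential equations. \emph{ICLR}, 2021.
\bibitem{lu2021} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.} 3, 2021.
\bibitem{mauroy2020} A. Mauroy and J. Gon\c{c}alves. Koopman-based lifting techniques for nonlinear systems identification. \emph{IEEE Trans. Automat. Control} 65, 2020.
\bibitem{nagy1999} B. Nagy and J. Zem\'anek. A resolvent condition implying power boundedness. \emph{Studia Math.} 134, 1999.
\bibitem{patel2026} R. Patel. The symbol of the surrogate: measuring numerical provenance in neural PDE solvers. arXiv:2610.09255, 2026.
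\bibitem{ransford1995} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{schaeffer2026} H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384, 2026.
\bibitem{strang1973} G. Strang and G. Fix. \emph{An Analysis of the Finite Element Method}. Prentice-Hall, 1973.
\bibitem{thomee2006} V. Thom\'ee. \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed. Springer, 2006.
\bibitem{zeng2022} Z. Zeng, Z. Yue, A. Mauroy, J. Gon\c{c}alves and Y. Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021, 2022.
\bibitem{zhang2026} Z. Zhang. Numerical neural operator: connection between numerical analysis and the operator learning and building discretized neural operators from finite element methods. arXiv:2610.11120, 2026.
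\end{thebibliography}

\end{document}
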